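\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\title{Exact Phase Transitions of CSPs with One Shared Random Relation: Homomorphisms between Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In Model RB every constraint has its own random relation. In a model of Frieze and Molloy all constraints share one, and a binary instance asks for a homomorphism from a random graph $G$ on $n$ vertices to an independent random graph $H$ on $d$ vertices. We prove that this problem collapses to graph coloring. Let $d\to\infty$, however slowly, with $\ln d\le n^{1/4}$, and let the edge probability $q$ of $H$ be bounded away from $1$. With high probability, if $H$ contains $K_4$, then at every step of the random graph process $G$ has a homomorphism to $H$ if and only if $\chi(G)\le\omega(H)$. A triangle in $H$ suffices when $q\le d^{-2/3-\eps}$. For constant $q$, the same domain sizes, and a shared symmetric relation of any fixed arity $k\ge2$ without constant tuples, we locate the satisfiability threshold at $\frac{k!}{(k-1)\ln(1/q)}\,n\ln d\ln\ln d$ constraints.
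\end{abstract}

\section{Introduction}
A random constraint satisfaction problem (CSP) typically turns from satisfiable to unsatisfiable within a narrow range of the number of constraints. Locating this transition is difficult, and growing domains are one source of models where it can be done. Xu and Li \cite{XL} found the threshold of Model RB, with $n$ variables, arity $k$ and domain size $n^\alpha$, for $\alpha>1/k$. Liu, Xu and Zhou \cite{LXZ} reached $\alpha>1/(2k-1)$. Both results restrict the tightness. The paper \cite{LXZ} takes its motivation from Frieze and Molloy \cite{FM}, who found the order of the threshold in two models with growing domains. It asks how slowly the domain may grow if the threshold is to be known exactly.

In the first model of \cite{FM}, as in Model RB, the constraints have independent relations. In the second, one random relation is imposed on all constraints, just as one fixed relation is in graph coloring. An instance is then a pair of independent random graphs, and a solution is a homomorphism from the first to the second. For a fixed connected target containing a triangle, Hatami and Molloy \cite{HM} proved that the threshold is sharp, without locating it. Frieze and Pegden \cite{FP} gave bounds for odd cycles. Related work treats induced subgraph isomorphisms between random graphs \cite{CD} and homomorphisms from a random graph to itself \cite{Wang}. To our knowledge, the threshold for homomorphisms between two random graphs was known only up to a constant factor.

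In this paper we solve the second model exactly, for every domain size $d\to\infty$ with $\ln d\le n^{1/4}$. Suppose that the density of the target is bounded away from $1$ and that the target contains $K_4$. We show that with high probability the instance becomes unsatisfiable at the very step at which the constraint graph can no longer be colored with a largest clique of the target. For constant tightness we also obtain the exact threshold value in every arity. Thus, when the relation is shared, an exact phase transition needs no minimum growth rate of the domain. The main task is to convert an arbitrary solution into a coloring. For large cliques we do this by a stability argument. For bounded cliques we prove an entropy bound on the number of constraints among variables that take rare values.

\section{Background and Motivations}
An instance of a CSP has variables $1,\dots,n$ with values in $[d]=\{1,\dots,d\}$, and $t$ constraints. A constraint consists of a scope of $k\ge2$ variables and a relation that lists the allowed tuples of values. We write $X$ for the number of solutions. In Model RB the scopes are independent and uniform, and each one independently forbids a random fraction $p$ of the tuples. Put $q=1-p$ and $\tau=1/q$. An event holds \emph{with high probability} (whp) if its probability tends to $1$ as $n\to\infty$.

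\begin{theorem}[\cite{LXZ}]
In Model RB let $d=n^\alpha$ and $t=rn\ln d$, with $k,\alpha,r,p$ fixed. Suppose that $(2k-1)\alpha>1$ and $k\ge\frac{\tau\ln\tau}{\tau-1}$. Then whp $X>0$ if $r<1/\ln\tau$, and whp $X=0$ if $r>1/\ln\tau$.
\end{theorem}

The \emph{shared-relation model} is generated as follows. Its binary case is the second model of \cite{FM}.

\emph{Step 1. Choose scopes $e_1,e_2,\dots$ independently and uniformly among the $k$-subsets of $[n]$. Let $G_t$ be the hypergraph with edges $e_1,\dots,e_t$.}

\emph{Step 2. Allow each non-constant multiset of $k$ values independently with probability $q$, and forbid all other multisets. Impose the resulting relation $H$ on every scope.}

Constant tuples are forbidden because allowing one would make every instance satisfiable. We write $G_t\to H$ if there is a solution. For $k=2$, $H$ is the binomial random graph $G(d,q)$, and a solution is a graph homomorphism.

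A \emph{clique} is a set of values all of whose non-constant $k$-multisets are allowed, and $\omega=\omega(H)$ is the largest size of a clique. Let $\chi(G_t)$ be the least number of colors in a coloring with no monochromatic edge. Using the values of a clique as colors, we get
\begin{equation}\label{easy}
\chi(G_t)\le\omega(H)\quad\Longrightarrow\quad G_t\to H .
\end{equation}
The following bound is due to \L uczak \cite{Lu} for graphs and to Krivelevich and Sudakov \cite{KS} for hypergraphs. It passes from the binomial model to $G_t$ by monotonicity.

\begin{theorem}\label{chrom}
Fix $k\ge2$. If $t/n\to\infty$ and $t=o(n^k)$, then whp
\[
\chi(G_t)^{k-1}\le(1+o(1))\frac{(k-1)\,t/n}{\ln(t/n)} .
\]
\end{theorem}

For $k=2$ and constant $p$, Frieze and Molloy showed that the threshold has order $n\ln d\ln\ln d$; the use of (\ref{easy}) for the lower bound is theirs. A clique uses only $O(\ln d)$ of the $d$ values. Moreover, for constant $p$ the chromatic number of $H$ has order $d/\ln d$, so the converse of (\ref{easy}) is far from true for general constraint graphs. Our question is whether the remaining values are of any use to a random constraint graph.

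\section{Main Results}
Both theorems concern the shared-relation model, with
\begin{equation}\label{range}
d=d(n)\to\infty,\qquad \ln d\le n^{1/4}.
\end{equation}
This includes $d=n^\alpha$ for every $\alpha>0$, and all slower growth.

\begin{theorem}\label{main}
Let $k=2$, assume (\ref{range}), and let $p_0\le p(n)<1$ for a constant $p_0>0$. Then whp the following holds: if $\omega(H)\ge4$, then for all $t$ simultaneously,
\begin{equation}\label{equiv}
G_t\to H\quad\Longleftrightarrow\quad\chi(G_t)\le\omega(H).
\end{equation}
If $q\le d^{-2/3-\eps}$ for a constant $\eps>0$, the same holds with $\omega(H)\ge3$ in place of $\omega(H)\ge4$.
\end{theorem}

\begin{theorem}\label{thr}
Fix $k\ge2$, $0<p<1$ and $r>0$. Assume (\ref{range}), and let $t=\lfloor rn\ln d\ln\ln d\rfloor$ and $r_{cr}=\frac{k!}{(k-1)\ln\tau}$. Then
\begin{align*}
\lim_{n\to\infty}\Pr[X>0]&=1\quad\text{if } r<r_{cr},\\
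\lim_{n\to\infty}\Pr[X>0]&=0\quad\text{if } r>r_{cr}.
\end{align*}
\end{theorem}

The condition $\omega(H)\ge4$ holds whp once $qd^{2/3}\to\infty$. Theorem \ref{main} identifies two hitting times, so it transfers to our model the scaling window of graph coloring as well as its threshold. For $k=2$ and $p\ge p_0$ we obtain the table below. Its second row comes from the proof of Theorem \ref{thr}.
\begin{center}
\begin{tabular}{lll}
$q$ & $\omega(H)$ & first unsatisfiable $t$\\ \hline
constant & $\sim2\ln d/\ln\tau$ & $\sim(2/\ln\tau)\,n\ln d\ln\ln d$\\
$d^{-o(1)}$ & $\sim2\ln d/\ln\tau$ & $\sim n\,\omega\ln\omega$\\
$d^{-\beta}$, $\ \frac2s<\beta<\frac2{s-1}$, $\ s\ge3$ & $s$ & first $t$ with $\chi(G_t)>s$
\end{tabular}
\end{center}
Some condition on $\omega(H)$ is needed, since (\ref{equiv}) can fail when $H$ has no triangle (see Remark 5.1).

\section{Some Lemmas}
From now on we assume (\ref{range}) and $p\ge p_0$, and that $p$ is constant if $k\ge3$. Put
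\[
w=\Big(\frac{k!\ln d}{\ln\tau}\Big)^{1/(k-1)},\qquad t^*=nw^{k-1}\ln w,\qquad \rho=\sqrt q .
\]
Then $w^{k-1}=O(\ln d)$ and $q=d^{-k!/w^{k-1}}$. A set of $s$ values carries $\Lambda_s=\binom{s+k-1}{k}-s$ non-constant multisets, so the expected number of $s$-cliques is $E_s=\binom ds q^{\Lambda_s}$. The first four lemmas treat $w\to\infty$, and the last four treat $k=2$ with bounded $w$. Our clique estimates follow Bollob\'as and Erd\H os \cite{BE}.

\begin{lemma}\label{dens}
Let $w\to\infty$ and fix $\delta\in(0,1)$. Whp:

(a) every set $Y$ of values contains at most $\rho\binom{|Y|}k+2w^{k-1}|Y|$ allowed sets of $k$ distinct values;

(b) every set of at least $(1+\delta)w$ values carries more than $w^{3/2}$ forbidden non-constant multisets;

(c) $\omega\ge(1-\delta)w$.
\end{lemma}
\begin{proof}
(a) If $Z$ has distribution $\mathrm{Bin}(N,q)$, then $\E[\rho^{-Z}]\le e^{N\rho(1-\rho)}\le\rho^{-\rho N}$. Hence a given $s$-set violates (a) with probability at most $\rho^{2w^{k-1}s}\le d^{-2s}$. Sum over all nonempty sets.

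(b) Let $s=\lceil(1+\delta)w\rceil$. Since $\ln d=\Omega(w)$, the expected number of $s$-sets violating (b) is at most
\[
d^s(\Lambda_s+1)^{w^{3/2}}q^{\Lambda_s-w^{3/2}}\le d^{-(\delta-o(1))s}=o(1).
\]

(c) Let $Z$ count the $s$-cliques. From $\binom{d-s}{s-i}\le\binom ds\binom si/\binom di$ we get
\begin{equation}\label{var}
\frac{\E[Z^2]}{\E[Z]^2}\le1+\sum_{i=2}^s\binom si^2\frac1{E_i}.
\end{equation}
Take $s=\lceil(1-\delta)w\rceil$. For $i\le s$ we have $\Lambda_i\le i(s+k)^{k-1}/k!$, and so $E_i\ge d^{\delta i/2}$. As $s=d^{o(1)}$, the sum in (\ref{var}) is $o(1)$.
\end{proof}

\begin{lemma}\label{cliq}
Let $k=2$ and $w\to\infty$. There is a constant $\eta\in(0,1/20)$ such that, with $\delta=\eta/20$, whp:

(a) every subgraph of $H$ on at most $1.02w$ vertices is $\omega$-colorable;

(b) for every clique $K$ of size $\lceil(1-\delta)w\rceil$, at most $5\delta w$ vertices outside $K$ have fewer than $\eta w$ non-neighbors in $K$.
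\end{lemma}
\begin{proof}
(a) We have $E_s\le d^{s(1-(s-1)/w)}$ for all $s$, and $E_{s+1}/E_s=d^{1-2s/w+o(1)}$ for $s\le2w$. Let $s_0$ be the largest $s$ with $E_s\ge d^{1/4}$. By this upper bound and the proof of Lemma \ref{dens}(c), $s_0\sim w$. Also $E_i\ge d^{i/8}$ for $i\le3w/4$, and $E_i\ge d^{1/4+(s_0-i)/3}$ for $3w/4<i\le s_0$. So (\ref{var}) with $s=s_0$ gives $\omega\ge s_0$ whp.

Suppose that $\omega\ge s_0$ and that $J\subseteq H$ is an $(\omega+1)$-critical graph on $v=\omega+1+j\le1.02w$ vertices. Then $j\ge1$, because $H$ has no $K_{\omega+1}$. Put $i=v-s_0-1$, so that $j\le i\le0.03w$. The components of the complement of $J$ induce critical subgraphs of $J$, and $J$ is their join. By Gallai's theorem \cite{Ga}, an $a$-critical graph with connected complement has $b\ge2a-1$ vertices. If $b>1$, then $a\ge2$ and hence $b\le3(b-a)$. The differences $b-a$ add up to $j$, so all non-edges of $J$ lie in a set of $3i$ vertices. The expected number of vertex sets that carry such a graph is at most
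\[
E_v\,v^{3i}q^{-9i^2/2}\le d^{1/4-(1-o(1))i+9i^2/w}\le d^{1/4-0.7i}.
\]
The sum over $i\ge1$ is $o(1)$.

(b) The expected number of cliques of this size is at most $d^{2\delta w}$. A given outside vertex has fewer than $\eta w$ non-neighbors in $K$ with probability at most $(e/\eta)^{\eta w}d^{-2(1-\delta-\eta)}$. This is at most $d^{-3/2}$ for small $\eta$, since $w=O(\ln d)$. So (b) fails with probability at most $d^{2\delta w}d^{-5\delta w/2}=o(1)$.
\end{proof}

For an assignment $f$, the \emph{mass} of a value $x$ is $\mu_x=|f^{-1}(x)|/n$, and $\mu(Y)=\sum_{x\in Y}\mu_x$. Put $\zeta=(\ln w)^{-1/2}$. Call $x$ \emph{heavy} if $\mu_x>\zeta/w$, and let $T_f$ be the set of heavy values.

\begin{lemma}\label{heavy}
Let $w\to\infty$ and $t\sim\lambda t^*$ for a constant $\lambda>0$. Whp $\mu(T_f)=1-o(1)$, uniformly over all solutions $f$.
\end{lemma}
\begin{proof}
Fix $\delta\in(0,1)$ and a relation $H$ satisfying Lemma \ref{dens}(a). Choose a constant $A\ge1$ with $1+2k!/A\le(1-p_0)^{-1/6}$, and put $s=Aw/\rho$. Call $x$ \emph{light} if $\mu_x\le\delta/s$, and \emph{medium} if it is neither light nor heavy. We show that whp each of these two kinds has total mass below $\delta$.

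(1) \emph{Light values.} Let $\nu$ be a distribution on $[d]$ with all $\nu_x\le1/s$. Let $\pi$ be the probability that $k$ independent samples from $\nu$ are distinct and allowed. Put each $x$ into a random set $Y$ independently with probability $s\nu_x$. Taking expectations in Lemma \ref{dens}(a) gives $\pi s^k/k!\le\rho s^k/k!+2w^{k-1}s$, so
\[
\pi\le\rho(1+2k!/A)\le\rho^{2/3}.
\]
If $k=2$, repeated values are forbidden. If $k\ge3$, they have probability at most $k^2/s=o(1)$, while $\rho$ is constant. Now let $W$ be a set of at least $\delta n$ variables, and let $g:W\to[d]$ have all fibers of size at most $|W|/s$. It follows that $g$ satisfies a uniform scope inside $W$ with probability at most $(1+o(1))\rho^{2/3}\le\rho^{1/2}$.

By the Chernoff bound, whp every such $W$ contains at least $\delta^kt/2$ of the scopes. The probability that some $W$ contains this many scopes, all satisfied by some such $g$, is at most $(d+1)^n\rho^{\delta^kt/4}$. This is $o(1)$ because $t\ln\tau\sim\lambda k!\,n\ln d\ln w$. A solution with light mass at least $\delta$ would give such a pair $(W,g)$.

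(2) \emph{Medium values.} For constant $p$ and large $n$ there are none, so let $k=2$. There are at most $s/\delta$ medium values. By Lemma \ref{dens}(a), every set $Y$ of them spans at most $Dw|Y|$ edges, where $D=2+A/(2\delta)$. Apply this to the medium values of mass above $\theta$ and integrate over $\theta>0$. We get
\begin{equation}\label{minsum}
\sum_{xy\in E(H):\ x,y\text{ medium}}\min\{\mu_x,\mu_y\}\le Dw .
\end{equation}
Suppose that the medium mass is at least $\delta$. Split the medium values into sets $Y_1,Y_2$, each of mass at least $\delta/3$, with $\mu_x\ge\mu_y$ for $x\in Y_1$ and $y\in Y_2$. The set $Y_1$ contains at least $\delta w/(7\zeta)$ disjoint groups of mass between $\zeta/w$ and $2\zeta/w$. By (\ref{minsum}), the neighbors in $Y_2$ of some group have mass at most $7D\zeta/\delta=o(1)$. Hence $G_t$ has no edge between two disjoint sets of sizes at least $\zeta n/w$ and $\delta n/4$. This has probability at most $4^n\exp\{-t\zeta\delta/(2w)\}=o(1)$.
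\end{proof}

\begin{lemma}\label{phi}
Let $w\to\infty$ and $t\sim\lambda t^*$ for a constant $\lambda>0$. Let $\Phi(f)$ be the sum of $\mu_{x_1}\cdots\mu_{x_k}$ over all forbidden ordered tuples in $T_f^k$, constant tuples included. Whp, uniformly over all solutions $f$,
\[
|T_f|\le(1+o(1))w\qquad\text{and}\qquad
\frac{1-o(1)}{w^{k-1}}\le\sum_{x\in T_f}\mu_x^k\le\Phi(f)\le\frac{1+o(1)}{\lambda w^{k-1}} .
\]
\end{lemma}
\begin{proof}
There are at most $M=\lfloor w/\zeta\rfloor$ heavy values. Number them, and record the induced map $[n]\to\{0,1,\dots,M\}$ and the symmetric set of forbidden heavy tuples. By (\ref{range}), there are at most $(M+1)^n2^{M^k}=e^{(1+o(1))n\ln w}$ records. A record determines $\Phi$, and a uniform scope violates the record with probability at least $\Phi-k^2/n$. Since $k^2/n=o(w^{1-k})$, a union bound gives the upper bound on $\Phi(f)$.

Consequently $T_f$ carries at most $\Phi(f)(w/\zeta)^k\le w^{3/2}$ forbidden tuples. Lemma \ref{dens}(b) then bounds $|T_f|$. Finally $\sum_{x\in T_f}\mu_x^k\ge\mu(T_f)^k/|T_f|^{k-1}$, and Lemma \ref{heavy} gives the lower bound.
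\end{proof}

In the rest of this section $k=2$. The probability that some set of $b$ variables spans at least $\gamma b$ edges of $G_t$ is at most
\begin{equation}\label{sparse}
\left[\frac{en}{b}\Big(\frac{etb}{\gamma n^2}\Big)^{\gamma}\right]^b .
\end{equation}
Write $\ell=\ln d$ and $q=d^{-\beta}$, so that $\beta=2/w$. The next four lemmas assume $\beta\to\beta_0\in(0,1]$. Fix an integer $C\ge1$, and let $G$ be the simple graph underlying $G_{Cn}$.

\begin{lemma}\label{std}
For fixed $\eps>0$ and $g$ there are constants $\xi>0$ and $\Delta$, not depending on $g$, such that whp:

(a) every set of $b\le\xi n$ vertices of $G$ spans at most $(1+\eps)b$ edges;

(b) $G$ has $o(n)$ cycles of length at most $g$, and no $K_4$;

(c) at most $\eps n$ edges meet vertices of degree above $\Delta$.
\end{lemma}
\begin{proof}
These facts are standard \cite{JLR}. For (a), sum (\ref{sparse}) with $\gamma=1+\eps$. Part (b) follows from first moments. Part (c) holds because the empirical degree distribution converges in probability to the Poisson law of mean $2C$, and the degree sum is at most $2Cn$.
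\end{proof}

For $T\subseteq[d]$ and $y\notin T$, let $j_y$ be the number of neighbors of $y$ in $T$, and put $h_y=(1-\beta j_y)\ell$. Let $P$ be a subgraph of $G$ and $f:P\to H-T$ a homomorphism. Put $n_y=|f^{-1}(y)|$, and let $m_{yz}$ be the number of edges of $P$ mapped to $yz$. Let $Q$ be the image graph, formed by the $y$ with $n_y\ge1$ and the $yz$ with $m_{yz}\ge1$. Unless a range is shown, sums and products over $y$ and $yz$ run over the vertices and edges of $Q$. Define
\[
a_y=\ln\frac n{n_y},\qquad b_{yz}=\ln\frac{n\,m_{yz}}{n_yn_z}.
\]
Let $\mathcal D$ be the set of powers of $2$ in $[1,2d^3]$.

\begin{lemma}\label{count}
Fix $M$. Whp the following hold uniformly over all $T$ with $|T|\le M$.

(a) For all $P\subseteq G$ and all homomorphisms $f:P\to H-T$,
\begin{equation}\label{c1}
\sum_{yz}\big[\beta\ell+(m_{yz}-1)b_{yz}\big]\le\sum_y\big[h_y+(n_y-1)a_y\big]+o(n\ell).
\end{equation}

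(b) Let $s\in\mathcal D$, $Y\subseteq[d]\setminus T$ and $F\subseteq E(H[Y])$. Let $(\nu_y)_{y\in Y}$ satisfy $1/\nu_y\in\mathcal D$ and $\sum_{y\in Y}\nu_y\le2$. Then
\begin{equation}\label{c2}
\sum_{yz\in F}\ln\frac{\tau s\nu_y\nu_z}{\ell}\le\sum_{y\in Y}\Big(h_y-\ln\frac s{\ell^2}\Big)+O(s/\ell)+(M+1)\ell .
\end{equation}
\end{lemma}
\begin{proof}
For fixed $T$, the variables $j_y$ are independent of each other, of $H-T$ and of $G$. Also $\E[\tau^{j_y}]=(2-q)^{|T|}\le2^M$ and $\tau^{j_y}/d=e^{-h_y}$.

(a) Put $\sigma=1/(6eC)$. Summing over all pairs $(P,f)$ as in (a), let
\[
Z_T=\sum_{(P,f)}\ \prod_y\sigma^{n_y}\frac{\tau^{j_y}}d\Big(\frac{n_y}n\Big)^{n_y-1}\prod_{yz}\sigma^{m_{yz}}\,\tau\Big(\frac{n\,m_{yz}}{n_yn_z}\Big)^{m_{yz}-1}.
\]
A given $P$ lies in $G$ with probability at most $(3C/n)^{e(P)}$. Its image lies in $H$ with probability $q^{e(Q)}$, which cancels the factors $\tau$ in the second product. For a fixed partial map $f$, the sum over the edge sets of $P$ therefore contributes to $\E[Z_T]$ a factor of at most
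\[
\prod_{\{y,z\}\subseteq V(Q)}\Big(1+\sum_{i\ge1}\binom{n_yn_z}i\Big(\frac{3C\sigma}n\Big)^i\Big(\frac{ni}{n_yn_z}\Big)^{i-1}\Big)
\le\prod_{\{y,z\}\subseteq V(Q)}\Big(1+\frac{n_yn_z}n\Big)\le e^n .
\]
Here we used $\binom Ni\le(eN/i)^i$. The sum over the partial maps contributes at most
\[
\Big(1+\frac{2^M}d\sum_{i\ge1}\binom ni\sigma^i\Big(\frac in\Big)^{i-1}\Big)^d\le\Big(1+\frac{2^Mn}d\Big)^d\le e^{2^Mn}.
\]
By Markov's inequality, whp every term of every $Z_T$ is at most $(d+1)^Me^{O(n)}$. The powers of $\sigma$ in a term multiply to $e^{-O(n)}$. Taking logarithms gives (\ref{c1}) with error $O(n+\ell)$.

(b) Let $Z_{T,s}$ be the sum, over all $(Y,\nu,F)$ as in (b), of
\[
\prod_{y\in Y}\frac{\tau^{j_y}s}{d\ell^2}\ \prod_{yz\in F}\frac{\tau s\nu_y\nu_z}\ell .
\]
Since $|\mathcal D|=O(\ell)$, we have $\E[Z_{T,s}]\le\big(1+2^M|\mathcal D|s/(d\ell^2)\big)^de^{2s/\ell}=e^{O(s/\ell)}$. There are $O(d^M\ell)$ pairs $(T,s)$, so whp $Z_{T,s}\le d^{M+1}\E[Z_{T,s}]$ for all of them. Take the logarithm of a single term.
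\end{proof}

We will combine (\ref{c1}) with (\ref{c2}) applied to the level sets of the counts. This needs $m_{yz}\le\min\{n_y,n_z\}$, which can fail when a variable has several neighbors with one value. Identifying two such neighbors, a fold in the sense of Stallings \cite{St}, removes one vertex and one edge. The next lemma performs these folds on the counts alone. Call an ordered edge $(y,z)$ of $Q$ \emph{strong} if $m_{yz}\ge\eps n_y$.

\begin{lemma}\label{fold}
Fix $\eps\in(0,1/2)$ and $\Delta\ge1$. There are constants $g$ and $\xi_0>0$ such that whp the following holds. Let $P\subseteq G$ have maximum degree at most $\Delta$ and girth above $g$, and let $f:P\to H$ be a homomorphism with all $n_y\le\xi_0n$. Then there are reals $c(y,z)\ge0$, zero unless $(y,z)$ is strong, such that
\[
n'_z=(1+2\eps)n_z-\sum_yc(y,z),\qquad m'_{yz}=m_{yz}-c(y,z)-c(z,y)
\]
satisfy $n'_z\ge1$ and $1\le m'_{yz}\le\min\{n'_y,n'_z\}$ throughout $Q$.
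\end{lemma}
\begin{proof}
A \emph{pattern} is a finite rooted tree $\cT$ with nodes labeled by vertices of $Q$, subject to two rules. The neighbors of each node have distinct labels, and $(y,z)$ is strong whenever a node labeled $y$ has a parent labeled $z$. Let $n(\cT)$ be the sum of the $n_y$ over the nodes, and $m(\cT)$ the sum of the $m_{yz}$ over the edges. We first prove
\begin{equation}\label{pat}
m(\cT)\le(1+\eps)n(\cT)-1 .
\end{equation}

Choose an integer $R\ge2$ with $1+\eps/2\le(1+\eps)(1-1/R)$. Put $B=R(\Delta/\eps)^R$, $\gamma=\eps/(4B)$ and $g=\lceil1/\gamma\rceil$. By Lemma \ref{std}(a), we can choose $\xi_0$ so that whp every set of $b\le B\xi_0n$ vertices of $G$ spans at most $(1+\gamma)b$ edges.

Suppose first that $\cT$ has depth less than $R$. Each $y$ is the first entry of at most $\Delta/\eps$ strong pairs. A node is determined by the labels on its path to the root, so each label occurs at most $B$ times. For each $z$, the $n_y$ with $(y,z)$ strong add up to at most $(\Delta/\eps)n_z$. Hence $n(\cT)\le B\xi_0n$.

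Form a graph $P^*$ on the pairs $(i,u)$, where $u\in V(P)$ and $i$ is a node labeled $f(u)$. Join $(i,u)$ to $(i',u')$ if $ii'\in E(\cT)$ and $uu'\in E(P)$. This graph has $n(\cT)$ vertices and $m(\cT)$ edges. The projection $P^*\to P$ is injective on each neighborhood, so each edge of its image has at most $B$ preimages. If a component of the image has $v$ vertices and contains a cycle, then $v>g$. It therefore becomes a tree after the deletion of at most $\gamma v+1\le2\gamma v$ edges. Delete from $P^*$ the preimages of all these edges, at most $\eps n(\cT)/2$ in total. What remains is a forest, since a cycle would project to a closed non-backtracking walk in a forest. Thus $m(\cT)\le(1+\eps/2)n(\cT)-1$.

In a general pattern, classify the edges by depth modulo $R$, and delete the class that contributes least to $m(\cT)$. The pieces are patterns of depth less than $R$. Summing over them gives $(1-1/R)m(\cT)\le(1+\eps/2)n(\cT)-1$, which implies (\ref{pat}).

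Now put $c_0=0$. Keep $c_i$ zero on pairs that are not strong, and on strong pairs let
\[
c_{i+1}(y,z)=\max\Big\{0,\ m_{yz}-(1+2\eps)n_y+\sum_{x\ne z}c_i(x,y)\Big\}.
\]
This sequence is nondecreasing. Write $\psi(\cT)=m(\cT)-(1+2\eps)n(\cT)$. By induction, each positive $c_i(y,z)$ equals $m_{yz}+\psi(\cT_y)$ for a pattern $\cT_y$ whose root has label $y$ and no child labeled $z$. For fixed $z$, attach these patterns to a new root labeled $z$. We obtain a pattern $\cT$, and (\ref{pat}) gives
\[
\sum_yc_i(y,z)-(1+2\eps)n_z=\psi(\cT)\le-1-\eps n_z .
\]
So $c_i$ has a finite limit $c$, and $n'_z\ge1+\eps n_z$.

If $(y,z)$ is strong, the limit satisfies $c(y,z)=\max\{0,m_{yz}-c(z,y)-n'_y\}$. Hence $m'_{yz}\le n'_y$, with equality if $c(y,z)>0$. If $(y,z)$ is not strong, then $m'_{yz}\le m_{yz}<\eps n_y\le n'_y$. Finally, $m'_{yz}$ equals one of $n'_y$, $n'_z$ and $m_{yz}$, so it is at least $1$.
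\end{proof}

\begin{lemma}\label{edge}
For every $\eps'>0$ there is $\xi^*\in(0,1/2)$ such that for each fixed $\xi\in(0,\xi^*]$ whp the following holds. If $|T|\le\xi^{-2/3}$, $P\subseteq G$, and $f:P\to H-T$ is a homomorphism with all $n_y\le\xi n$, then
\[
e(P)\le\sum_{u\in V(P)}\max\Big\{1,\ \frac1{\beta_0}-j_{f(u)}\Big\}+\eps'n .
\]
\end{lemma}
\begin{proof}
Let $\eps\in(0,1/2)$ be small. Take $\Delta$ from Lemma \ref{std}(c), and then $g,\xi_0$ from Lemma \ref{fold}. Let $\xi\le\min\{\xi_0,1/4\}$ and $M=\xi^{-2/3}$.

Delete from $P$ the edges at vertices of degree above $\Delta$, and one edge of each cycle of length at most $g$. Then delete the fibers with $n_y<n/d^2$, and the edges mapped to pairs with $m_{yz}<n/d^3$. This loses at most $(\eps+o(1))n$ edges. From now on the notation refers to what remains, so $a_y$, $b_{yz}$ and $h_y$ are all $O(\ell)$.

Take $c,n',m'$ from Lemma \ref{fold}. For $\theta\ge1$ put
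\begin{gather*}
Y_\theta=\{y:n'_y>\theta\},\qquad F_\theta=\{yz:m'_{yz}>\theta\},\\
D(\theta)=\sum_{yz\in F_\theta}(\beta\ell-b_{yz})-\sum_{y\in Y_\theta}(h_y-a_y).
\end{gather*}
Then $F_\theta\subseteq E(H[Y_\theta])$. We have $D(\theta)=0$ for $\theta\ge2\xi n$, and $D(\theta)=O(d^2\ell)$ for $\theta<n/d^3$. For the remaining $\theta$, round $n/\theta$ and $n_y/n$ up to integer powers of $2$, called $s$ and $\nu_y$. On $F_\theta$ we have $m_{yz}>\theta$, so $e^{-b_{yz}}\le s\nu_y\nu_z$. On $Y_\theta$ we have $2n_y>\theta$, so $a_y\le\ln(2s)$. Hence (\ref{c2}) gives
\[
D(\theta)\le O\Big((|F_\theta|+|Y_\theta|)\ln\ell+\frac n{\theta\ell}\Big)+(M+1)\ell .
\]
Integrate over $\theta\ge1$. The $O$-terms contribute $O(n\ln\ell+n\ell/d)$, so
\[
\sum_{yz}(m'_{yz}-1)(\beta\ell-b_{yz})\le\sum_y(n'_y-1)(h_y-a_y)+(4\xi^{1/3}+o(1))n\ell .
\]
Adding (\ref{c1}), we obtain
\[
\beta\ell\sum_{yz}m'_{yz}+\sum_{(y,z)}c(y,z)b_{yz}\le\sum_yn'_yh_y+\sum_z(n_z-n'_z)a_z+(4\xi^{1/3}+o(1))n\ell .
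\]
For a strong pair, $b_{yz}\ge a_z+\ln\eps$. Also $a_z\ge0$, $n_z-n'_z\le\sum_yc(y,z)$, and the sum of all $c(y,z)$ is at most $Cn$. So the second sum on the left is at least the second sum on the right, up to $O(n)$. Dividing by $\beta\ell$ gives
\[
\sum_{yz}m'_{yz}\le\sum_yn'_y\Big(\frac1{\beta_0}-j_y\Big)+\Big(\frac{4\xi^{1/3}}{\beta_0}+o(1)\Big)n .
\]
Now $e(P)=\sum_{yz}m'_{yz}+\sum_y\big((1+2\eps)n_y-n'_y\big)$ and $0\le n'_y\le(1+2\eps)n_y$. Therefore
\[
e(P)\le(1+2\eps)\sum_yn_y\max\Big\{1,\frac1{\beta_0}-j_y\Big\}+\Big(\frac{4\xi^{1/3}}{\beta_0}+o(1)\Big)n .
\]
Restore the deleted edges, and choose first $\eps$ and then $\xi^*$ small enough.
\end{proof}

\section{Proof of Theorems}
\noindent\emph{Proof of Theorem \ref{thr}.} Let $w\to\infty$ and $t\sim\lambda t^*$. If $\lambda<1$, then Theorem \ref{chrom} and Lemma \ref{dens}(c) give, whp,
\begin{equation}\label{low}
\chi(G_t)\le(\lambda^{1/(k-1)}+o(1))w\le\omega ,
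\end{equation}
so $X>0$ by (\ref{easy}). If $\lambda>1$, the bounds of Lemma \ref{phi} are incompatible, so whp $X=0$. For constant $p$ we have $w\to\infty$ and $t^*\sim r_{cr}\,n\ln d\ln\ln d$. \qed

\medskip
\noindent\emph{Proof of Theorem \ref{main}.} By (\ref{easy}), it suffices to turn solutions into $\omega$-colorings. Passing to subsequences, we may assume that $\beta=2/w$ has a limit $\beta_0\in[0,\infty]$. If $\beta_0>1$, then whp $H$ has no triangle and there is nothing to prove.

\medskip
(1) \emph{Suppose that $\beta_0=0$, that is, $w\to\infty$.} Take $\eta,\delta$ from Lemma \ref{cliq}. Put $\kappa=\delta/21$, $t_0=\lfloor(1-\kappa)t^*\rfloor$ and $t_1=\lfloor2t^*\rfloor$. By (\ref{low}) and the sentence after it, whp both sides of (\ref{equiv}) hold for $t\le t_0$, and both fail for $t\ge t_1$. Whp we also have:

(i) $G_{t_0}$ has an edge between any two disjoint sets of sizes $\lceil n/(2w)\rceil$ and $\lceil nw^{-1/4}\rceil$;

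(ii) every nonempty set of $b\le nw^{-1/5}$ variables spans fewer than $w^{0.9}b$ edges of $G_{t_1}$.

For (i), there are at most $\exp\{(\frac14+o(1))nw^{-1/4}\ln w\}$ pairs of sets, and each has no edge with probability at most $\exp\{-t_0w^{-5/4}\}$. For (ii), the bound (\ref{sparse}) with $\gamma=w^{0.9}$ is at most $[e(b/n)^{\gamma/3-1}]^b$, whose sum over $b$ is $o(1)$.

Let $t_0<t<t_1$ and let $f$ be a solution for $G_t$. It is also a solution for $G_{t_0}$, so Lemmas \ref{heavy} and \ref{phi} apply with $\lambda=1-\kappa$. They give $\Phi(f)\le(1+2\kappa)/w$, and then
\[
|T_f|\ge\frac{\mu(T_f)^2}{\Phi(f)}\ge(1-3\kappa)w,\qquad
\sum_{x\in T_f}\Big(\mu_x-\frac1w\Big)^2\le\frac{3\kappa}w,\qquad
\Phi(f)-\sum_{x\in T_f}\mu_x^2\le\frac{3\kappa}w .
\]
So at most $12\kappa w$ heavy values have mass below $1/(2w)$, and the other heavy values span at most $6\kappa w$ non-edges. Remove the former values and one end of each of these non-edges. What is left contains a clique $K$ of size $\lceil(1-\delta)w\rceil$ in which every value has mass at least $1/(2w)$.

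Let $S$ consist of $K$ and all values with fewer than $\eta w$ non-neighbors in $K$. By Lemma \ref{cliq}, $|S\setminus K|\le5\delta w$ and $H[S]$ has a proper $\omega$-coloring $\phi$. Give each variable $u$ with $f(u)\in S$ the color $\phi(f(u))$. Let $W$ be the set of remaining variables.

By (i), for each $x\in K$ at most $nw^{-1/4}$ variables of $W$ have a value not adjacent to $x$. Each variable of $W$ is counted for at least $\eta w$ values $x$. Hence $|W|\le nw^{-1/4}/\eta\le nw^{-1/5}$. For $u\in W$ let
\[
L(u)=\{\phi(x):x\in K,\ xf(u)\notin E(H)\}\setminus\phi(S\setminus K).
\]
Then $|L(u)|\ge\eta w/2$. A neighbor of $u$ that already has a color $\phi(x)\in L(u)$, with $x\in K$, would have the value $x$, which is not adjacent to $f(u)$. So there is no such neighbor. By (ii), every nonempty subgraph of $G_t[W]$ has a vertex of degree below $2w^{0.9}<\eta w/2$. We can therefore color $W$ greedily from the lists, and $\chi(G_t)\le\omega$.

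\medskip
(2) \emph{Suppose that $0<\beta_0\le1$.} The graph $K_s$ has threshold $d^{-2/(s-1)}$ \cite{JLR}, so whp $2/\beta_0\le\omega\le2/\beta_0+1$. By the first moment method, for each fixed $v_0$, whp
\begin{equation}\label{small}
\text{every set of $v\le v_0$ values spans at most $v/\beta_0$ edges of $H$.}
\end{equation}
We may assume that $\omega\ge4$, or that $\omega=3$ and $\beta_0>2/3$. Choose $C$ so large that whp $\chi(G_{Cn})>2/\beta_0+1$, and let $G$ be as in Section 4. We show that whp every subgraph $G'$ of $G$ with a homomorphism $f$ to $H$ is $\omega$-colorable. This gives (\ref{equiv}) for $t\le Cn$, and shows that both sides fail for $t\ge Cn$.

\emph{Closing a set of values.} We use a closure in the style of Shelah and Spencer \cite{SS}. Start from a set $T_0$ of bounded size. As long as possible, add a value with more than $\omega/2$ neighbors in the current set, or two adjacent outside values that each have at least $\omega-2$ neighbors in it. Each step adds at least $\min\{(\omega+1)/2,\ \omega-3/2\}$ edges per new value. By our assumption on $\omega$, this is at least $1/\beta_0+\kappa$ for some $\kappa=\kappa(\beta_0)>0$. So (\ref{small}) forces the process to stop at a set $T$ with $|T|\le C_1|T_0|$, where $C_1=1+1/(\kappa\beta_0)$.

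\emph{Choosing the scale.} By Lemma \ref{std}(a), there is $\eps_0>0$ such that whp every set of $b\le\eps_0n$ vertices of $G$ spans at most $1.1b$ edges. Fix $\eps>0$ with $(8/\beta_0+9)\eps<\eps_0/5$. Take $\xi^*$ from Lemma \ref{edge} with $\eps'=\eps$, and put $\xi_1=\min\{\xi^*,C_1^{-3}\}$ and $\xi_{i+1}=\xi_i^2$. Given $f$, there is $i\le\lceil2C/\eps\rceil$ such that at most $\eps n$ edges meet variables whose value has mass in $(\xi_{i+1},\xi_i]$. Let $T$ be the closure of the set of values of mass above $\xi_i$. Then $|T|\le C_1/\xi_i\le\xi_{i+1}^{-2/3}$. Only boundedly many scales occur, so we may assume (\ref{small}) and the conclusion of Lemma \ref{edge} for all of them.

\emph{Coloring the frequent values.} An $(\omega+1)$-critical subgraph of $H[T]$ would have minimum degree at least $\omega$. By (\ref{small}) it would have average degree at most $2/\beta_0\le\omega$, so it would be $\omega$-regular. By Brooks' theorem \cite{Br} it would then be $K_{\omega+1}$, which is impossible. So $H[T]$ has a proper $\omega$-coloring $\phi$.

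Give each variable $u$ with $f(u)\in T$ the color $\phi(f(u))$. Give every other variable $u$ a list of exactly $l_u=\omega-j_{f(u)}$ colors that $\phi$ does not use on the neighbors of $f(u)$ in $T$. Any proper coloring of these variables from their lists completes an $\omega$-coloring of $G'$. Since $T$ is closed, $l_u\ge\lceil\omega/2\rceil\ge2$, and no two adjacent variables both have lists of size $2$.

\emph{Coloring the rest.} Suppose that there is no such list coloring. Let $U$ be a minimal set of variables for which $P=G'[U]$ cannot be colored from the lists. Degrees now refer to $P$. Minimality gives $\deg u\ge l_u$ for all $u\in U$, so
\begin{equation}\label{lowerE}
|U|=\sum_{uv\in E(P)}\Big(\frac1{\deg u}+\frac1{\deg v}\Big)\le\frac56\,e(P).
\end{equation}
In particular $|U|>\eps_0n$. Remove from $P$ the variables whose value has mass in $(\xi_{i+1},\xi_i]$, and apply Lemma \ref{edge} with $\xi=\xi_{i+1}$. Since $2/\beta_0\le\omega$, we get
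\[
\sum_{u\in U}\deg u\le\sum_{u\in U}\max\{2,\ \omega-2j_{f(u)}\}+4\eps n\le\sum_{u\in U}l_u+4\eps n .
\]
If $\deg u>l_u$, then $\deg u\le(\omega+1)(\deg u-l_u)$. Such vertices therefore meet at most $4(\omega+1)\eps n$ edges.

We finish with Gallai's argument for vertices of low degree \cite{Ga}. Let $J$ be a component of the subgraph induced by the vertices with $\deg u=l_u$. Color $P-J$, using minimality. Each $u\in J$ keeps at least $\deg_Ju$ available colors, and $J$ cannot be colored from them. A theorem of Borodin \cite{Bo} and of Erd\H os, Rubin and Taylor \cite{ERT} states that if a connected graph is not colorable from some lists at least as large as the degrees, then all its blocks are complete graphs or odd cycles. As $G$ has no $K_4$, the cycles in all these components are edge-disjoint. By Lemma \ref{std}(b) with $g=\lceil2C/\eps\rceil$, there are at most $Cn/g+o(n)\le\eps n$ of them. Deleting one edge from each leaves a forest. Hence
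\[
e(P)\le|U|+(4\omega+5)\eps n<|U|+\frac{\eps_0n}5<\frac65|U|,
\]
which contradicts (\ref{lowerE}). \qed

\medskip
\noindent\textbf{Remark 5.1.} The equivalence (\ref{equiv}) can fail when $\omega(H)=2$. Let $q=1/d$ and $t=\lfloor n/4\rfloor$. Whp every component of $G_t$ has at most one cycle. Short cycle counts are asymptotically independent Poisson variables \cite{JLR}. So with probability bounded away from zero, each of $G_t$ and $H$ contains a $5$-cycle and no triangle. In that case $G_t\to C_5\subseteq H$, while $\chi(G_t)=3>\omega(H)$.

\section{Conclusions}
When all constraints share one random symmetric relation of constant tightness, there is an exact threshold in every arity and for every domain size $d\to\infty$ with $\ln d\le n^{1/4}$. It exceeds the value $n\ln d/\ln\tau$ of Model RB by the factor $\frac{k!}{k-1}\ln\ln d$. In the binary case, under the hypotheses of Theorem \ref{main}, whp the values outside a largest clique do not postpone unsatisfiability by even one constraint.

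We have not decided whether (\ref{equiv}) holds when $q\to1$, or when $\omega(H)=3$ and $q=d^{-2/3+o(1)}$. In the latter case the closure used in our proof need not have bounded size. It would also be interesting to draw the relations from a pool of a given size, and to find the size at which the threshold of Model RB takes over.

\end{document}
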